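# Unavoidable Margin Loss in Finite Rank Tests for Network Observability, and an Optimal Affine Test for One Kronecker L Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Zhou reduced observability of a networked dynamic system (NDS) to rank conditions that are affine in its subsystem parameters and connections. If the Kronecker form of some subsystem has an $L$ block, there is one condition for every complex frequency. This paper studies the cost of making the conditions finite. A test has loss exponent $\alpha$ if, on compact parameter sets, its smallest singular value is at least a constant times the $\alpha$-th power of the PBH margin. Let $n\ge2$ be the total size of the $L$ blocks. Suppose that the subsystems transmit their states, the connections are unrestricted, and some connection gives an observable NDS. Then no finite, twice continuously differentiable rank test, of any size, has a loss exponent below $2n/(n+1)$. For every NDS with exactly one $L$ block, an explicit affine test attains this exponent, which the Sylvester matrix in general does not. With any number of $L$ blocks, an affine test attains $2-1/n$. If the test must keep the subsystem-wise block structure of the original condition, the optimal exponent in the worst case is exactly $n$.

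## I. Introduction

A networked dynamic system (NDS) is designed by choosing subsystem parameters and connections, and one would like to read off from these choices whether it is observable. Numerically, this means comparing a smallest singular value with a tolerance. A rank condition is therefore useful to the extent that this singular value stays away from zero when the system stays away from unobservability.

The usual measure of the latter is the PBH margin, which equals the distance to the nearest unobservable complex system [3]. Paige [4] showed that equivalent rank criteria can behave very differently from this distance. The distance has since been related to the controllability matrix and Gramian [5], the staircase form [6], and the tangent space of a system orbit [7]. For two monic polynomials $f,g$ with fixed degrees and bounded coefficients, Fricain, Hartmann, Ross and Timotin [8] proved that the inverse Sylvester matrix has norm $O\big((\min(|f|+|g|))^{-2}\big)$. Each of these works analyzes particular matrices. No lower bound on the loss that is valid for all finite tests seems to be known.

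For an NDS, Zhou [2] obtained a finite family of tests under a normal rank assumption. Zhou and Zhou [1] removed that assumption by means of the Kronecker canonical form (KCF). Their Theorem 3 says that the NDS is observable exactly when
$$X(\lambda)-\Phi Y(\lambda)\tag{1}$$
has full column rank (FCR) for every $\lambda$ in a set $\Lambda$. Here $\Phi$ collects the parameters and connections, and $X,Y$ are computed subsystem by subsystem. If some subsystem has an $L$ block, then $\Lambda=\mathbb C$. For this reason, [1] recommends sensor placements that avoid $L$ blocks.

The infinite family can always be replaced by a finite one, for example by a block Toeplitz matrix of Rosenbrock's type [9]. However, with orthonormal bases the family (1) loses none of the PBH margin. This paper asks whether a finite family can do as well. With $n\ge 2$ the total size of the $L$ blocks, the answers are as follows.

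- Every finite $C^2$ test has loss exponent at least $2n/(n+1)$, provided that the subsystems transmit their states, $\Phi$ is unrestricted, and some $\Phi$ gives an observable NDS (Theorem 1).
- With exactly one $L$ block, an affine test attains $2n/(n+1)$ (Theorem 2).
- With any number of $L$ blocks, an affine test attains $2-1/n$ (Theorem 3).
- Among tests that keep the block structure of (1), the optimal worst-case exponent is exactly $n$ (Theorem 4).

Thus, for large $n$, finiteness costs essentially a squaring of the margin, and the block structure can cost its $n$-th power.

Section II gives the model and the tools. Section III proves the lower bound, and Section IV constructs the matching test. Section V treats several $L$ blocks, Section VI analyzes a ring of integrators, and Section VII concludes. Four appendices contain the longer proofs.

The Euclidean norm is $|\cdot|$, and $\underline\sigma(T)=\min_{|u|=1}|Tu|$. The superscripts $T$, $H$ and $+$ denote transpose, conjugate transpose and pseudoinverse, and $\mathrm{col}$ denotes stacking. The notation $p\lesssim q$ means $p\le cq$, and $p\asymp q$ means $p\lesssim q\lesssim p$. Constants may depend on the subsystems, the test and the compact set in which $\Phi$ varies.

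## II. NDS Model and Preliminary Results

As in [1], subsystem parameters that enter through linear fractional transformations are absorbed into the subsystem connection matrix (SCM) $\Phi$. With the external inputs set to zero, the NDS is
$$\delta x=A_{xx}x+A_{xv}v,\quad z=A_{zx}x+A_{zv}v,\quad y=C_xx+C_vv,\quad v=\Phi z .$$
Here $\delta$ is differentiation or the forward shift, and $v\in\mathbb R^{M_v}$. The six system matrices are real and block diagonal, with one block for each subsystem. An SCM is *well-posed* if $I-\Phi A_{zv}$ is invertible. Put
$$\Pi(\lambda)=\begin{bmatrix}\lambda I-A_{xx}&-A_{xv}\\-C_x&-C_v\end{bmatrix},\qquad \Theta(\Phi)=\begin{bmatrix}-\Phi A_{zx}&I-\Phi A_{zv}\end{bmatrix},$$
$$M(\lambda,\Phi)=\mathrm{col}\{\Pi(\lambda),\Theta(\Phi)\},\qquad \mu(\Phi)=\inf_{\lambda\in\mathbb C}\underline\sigma(M(\lambda,\Phi)).$$

A well-posed NDS is observable exactly when $M(\lambda,\Phi)$ has FCR for every $\lambda$ [1], [2]. Eliminating $v$ shows that, on compact sets of well-posed SCMs, $\mu$ is comparable to the PBH margin of the lumped system. In particular, $\mu>0$ exactly when the NDS is observable.

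The matrix (1) represents the restriction of $\Theta(\Phi)$ to $\ker\Pi(\lambda)$. In an orthonormal basis, its smallest singular value is therefore at least $\mu(\Phi)$.

**Definition 1.** Fix the subsystems. Let $\Phi$ range over the well-posed members of a real affine space, which is the space of all SCMs unless stated otherwise. A *finite test* is a complex matrix $T(\Phi)$ of fixed size that has FCR exactly when the NDS is observable. It has *loss exponent* $\alpha$ if
$$\underline\sigma(T(\Phi))\gtrsim\mu(\Phi)^\alpha$$
on every compact set of such SCMs.

A finite family of FCR conditions is a finite test, by placing its members on a block diagonal. A test for all SCMs restricts to a test for structured SCMs with the same exponent.

Apply the KCF [10] to each subsystem and collect the $L$ blocks. This gives invertible real matrices $U$ and $V=[V_1\ V_2\ V_3]$ with
$$U\Pi(\lambda)V=\begin{bmatrix}\lambda I_n-A_0&-B_0&0\\0&0&\Pi_r(\lambda)\end{bmatrix}.\tag{2}$$
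An $L$ block of size $m$ has $m$ rows and $m+1$ columns. It contributes to $(A_0,B_0)$ a chain of $m$ integrators with its own input. The sum of these sizes is $n$. The pencil $\Pi_r$ has FCR outside a finite set $\Lambda_0$.

In [1], $\Pi$ is first restricted to $\ker[C_x\ C_v]$. This preserves its polynomial null vectors and their degrees, so the $L$ blocks are the same.

Let $E_r$ be the coefficient of $\lambda$ in $\Pi_r$. Comparing coefficients of $\lambda$ in (2) shows that
$$\text{the }x\text{ component of }V\,\mathrm{col}\{\xi,\eta,\zeta\}\text{ vanishes}\iff \xi=0\text{ and }E_r\zeta=0.\tag{3}$$
Write $\Theta(\Phi)V=[C_0\ D\ C_r]$, whose three blocks are affine in $\Phi$. By (3), $V_2=\mathrm{col}\{0,V_{2v}\}$. Hence $D=(I-\Phi A_{zv})V_{2v}$ has FCR for every well-posed $\Phi$. For $n\ge1$, define
$$A=A_0-B_0D^+C_0,\qquad C=(I-DD^+)C_0,$$
$$P(\lambda)=\mathrm{col}\{\lambda I-A,\ C\},\qquad \nu(\Phi)=\min_\lambda\underline\sigma(P(\lambda)).$$

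**Lemma 1.** Let $n\ge1$ and $\alpha\ge1$. Then $\mu\lesssim\nu\lesssim1$. Suppose that $T_0(\Phi)$ fails to have FCR whenever $\nu=0$, and that $\underline\sigma(T_0)\gtrsim\nu^\alpha$. Then
$$\mathrm{diag}\{T_0(\Phi),\ M(\lambda_0,\Phi)|_{\lambda_0\in\Lambda_0}\}\tag{4}$$
is a finite test with loss exponent $\alpha$.

*Proof:* Transform $M$ by (2) and substitute $\eta=\eta'-D^+C_0\xi$. Then add $B_0D^+$ times the rows coming from $\Theta$ to the first block row. After reordering the rows, the result is
$$\begin{bmatrix}\lambda I-A&0&B_0D^+C_r\\ C&D&C_r\\0&0&\Pi_r(\lambda)\end{bmatrix}.\tag{5}$$
These operations are independent of $\lambda$, and they and their inverses are bounded on compact sets. The first block column gives $\mu\lesssim\nu$. An eigenvector of $A$ gives $\nu\le\|C\|$.

Since $D^TC=0$, the first two block columns of (5) are orthogonal. So for $\lambda\notin\Lambda_0$, the matrix $M$ has FCR exactly when $P$ does. Hence (4) fails to have FCR when the NDS is unobservable. Its smallest singular value is $\gtrsim\min\{\nu^\alpha,\mu\}\gtrsim\mu^\alpha$. ◇

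If $n=0$, the matrices $M(\lambda_0,\Phi)$ alone decide observability, with no loss. The loss studied here therefore comes from the $L$ blocks.

Two more lemmas are needed, and both are proved in Appendix A. The first replaces many polynomials by two.

**Lemma 2.** Let $\Delta_1,\Delta_2,\dots$ be $\mathbb C^m$-valued polynomials of degree at most $n$ without zeros. Let $\beta(K)$ be a row vector depending polynomially on $K\in\mathbb C^r$, with $\beta(K)y\not\equiv0$ for every $y\neq0$. Then every nonempty open subset of $\mathbb C^r$ contains $K_1,K_2$ such that, along a subsequence and for some $c>0$,
$$|\beta(K_1)\Delta_k(\lambda)|+|\beta(K_2)\Delta_k(\lambda)|\ge c\,|\Delta_k(\lambda)|\qquad\text{for all }\lambda\in\mathbb C .$$

For coprime polynomials $f,g$, with $f$ monic of degree $n\ge1$, write
$$F=\mathrm{col}\{f,g\},\qquad \mathrm{Res}(q)=\sum_{f(\lambda)=0}\operatorname{res}_\lambda\frac{q}{fg}.$$
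Let $d(\lambda)$ be the distance from $\lambda$ to the zeros of $f$, so that $|f|\ge d^n$. Let $\mathbb D$ be the smallest closed disc centered at $0$ that contains $\{d\le1\}$.

**Lemma 3.** Let $Q(\lambda)$ be a polynomial matrix with two columns that has FCR everywhere, and put $G=QF$. Suppose that a polynomial $q$ and positive numbers $\rho,\gamma$ satisfy
$$|q|\sqrt{\det Q^HQ}\le\gamma\,|G|^2\max\{\rho,d\}^{-2n}\quad\text{on }\mathbb D.$$
Then
$$|\mathrm{Res}(q)|\lesssim\gamma\rho^{1-2n}+\max_{\partial\mathbb D}\frac{|q|\,\|Q\|}{|G|},$$
with a constant depending only on $n$, $\deg G$ and the radius of $\mathbb D$.

Lemma 3 rests on the classical Cauchy–Fantappiè type representation of residues [11]. The use of $\bar\partial$ in Bézout estimates goes back to Hörmander [12]. The improvement in Section IV comes from the choice of $Q$.

## III. A Lower Bound for All Finite Tests

**Theorem 1.** Assume that $A_{zx}=I$ and $A_{zv}=0$, that $n\ge2$, and that the NDS is observable for at least one SCM. Then there is an affine line of SCMs $\Phi_t$ such that, as $t\downarrow0$,
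$$\mu(\Phi_t)\asymp t^{1+1/n},\qquad\text{while}\qquad\underline\sigma(T(\Phi_t))=O(t^2)$$
for every finite test $T$ of class $C^2$. Hence no such test has a loss exponent below $2n/(n+1)$.

The line lies in the following family, which is constructed in Appendix B.

**Lemma 4.** Under the assumptions of Theorem 1, there is an affine family of SCMs $\Phi(a,b,c)$ such that, for real $(a,b,c)$ near the origin,
$$\mu(\Phi(a,b,c))\asymp\min_{\lambda\in\mathbb C}\big(|\lambda^n-c|+|a\lambda-b|\big).\tag{6}$$

*Proof of Theorem 1:* Take $\Phi_t=\Phi(t,0,t)$. If $|\lambda|\ge t^{1/n}/2$, then $|t\lambda|\ge t^{1+1/n}/2$. Otherwise $|\lambda^n-t|\ge t/2$. Together with the choice $\lambda=t^{1/n}$, this gives $\mu(\Phi_t)\asymp t^{1+1/n}$.

By (6), the NDS is unobservable at $\Phi(t,t^{1+1/n},t)$, so $T$ has a nonzero null vector there. As $T$ is locally Lipschitz, there are unit vectors $u_t$ with
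$$T(\Phi_t)u_t=O(t^{1+1/n})=o(t).$$

Write $T(\Phi_t)=T^{(0)}+tT^{(1)}+O(t^2)$, and let $u_t\to u^{(0)}$ along a sequence $t\downarrow0$. Then $T^{(0)}u^{(0)}=0$, and
$$T^{(1)}u^{(0)}=-\lim T^{(0)}(u_t/t).$$
The range of $T^{(0)}$ is closed, so $T^{(1)}u^{(0)}+T^{(0)}u^{(1)}=0$ for some vector $u^{(1)}$. Consequently $T(\Phi_t)(u^{(0)}+tu^{(1)})=O(t^2)$ for all small $t$, while $|u^{(0)}+tu^{(1)}|\to1$. ◇

**Remark 1.** The last step is the familiar fact, underlying the local Smith form, that singular values of a matrix pencil vanish to integer orders. The margin vanishes to the fractional order $1+1/n$, and a finite test must round this up to $2$.

**Remark 2.** The proof uses only that $T$ fails to have FCR at unobservable SCMs, so it also covers sufficient conditions for observability. Since $\mu$ is Lipschitz, the distance from $\Phi_t$ to the nearest *real* unobservable SCM is also of order $t^{1+1/n}$. The loss is therefore not caused by allowing complex perturbations.

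Some smoothness is necessary, because $\mu(\Phi)$ is itself a Lipschitz $1\times1$ test. The theorem makes no claim about iterative algorithms that search over $\lambda$.

## IV. An Optimal Affine Test for One L Block

Suppose that (2) has exactly one $L$ block, of size $n\ge1$. All other Kronecker blocks are arbitrary. Define
$$h(\lambda)=C_0\,\mathrm{col}\{1,\lambda,\dots,\lambda^{n-1}\}+D\lambda^n=\mathrm{col}\{h_i(\lambda)|_{i=1}^{M_v}\}.$$
This is the column of (1) belonging to the $L$ block, and its coefficients are affine in $\Phi$.

The null space of $[\lambda I-A_0\ \ {-B_0}]$ is spanned by $\mathrm{col}\{1,\dots,\lambda^n\}$, which has norm at least one. The reduction to (5) therefore gives
$$\nu=0\iff h\text{ has a zero},\qquad |h(\lambda)|\gtrsim\nu\quad\text{for all }\lambda.\tag{7}$$

Take as unknowns $M_v$ linear functionals $\omega_j$ on the polynomials of degree less than $2n$. Each is represented by its $2n$ values on the monomials. Let $T_0(\Phi)$ be the coefficient matrix of the equations
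$$\omega_j(\lambda^kh_i)=0,\tag{8}$$
$$\omega_j(\lambda^kh_i')-\omega_i(\lambda^kh_j')=0,\tag{9}$$
for $1\le i,j\le M_v$ and $0\le k<n$. This matrix has $2nM_v$ columns and is affine in $\Phi$.

Equations (8) are copies of the Sylvester test. Equations (9) also record the tangent direction of the curve $h$ at a zero, an idea borrowed from the Nash blow-up in algebraic geometry. They do not affect the exact rank decision, but they improve the smallest singular value.

**Theorem 2.** For every NDS with exactly one $L$ block, of size $n\ge1$, the matrix (4) built from (8) and (9) is an affine finite test with loss exponent $2n/(n+1)$.

**Corollary 1.** If an NDS satisfies the assumptions of Theorem 1 and has exactly one $L$ block, then the smallest loss exponent of a finite $C^2$ test is exactly $2n/(n+1)$. An affine test attains it.

Appendix C reduces Theorem 2 to the following estimate. Its hypothesis (10) is supplied by the equations (9).

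**Lemma 5.** Let $f,g,w_1,w_2,p_1,p_2$ be polynomials with bounded degrees and coefficients, with $f,g$ monic of degree $n$. Suppose that
$$w_1f'+w_2g'=p_1f+p_2g,\tag{10}$$
and that $|F|\ge\rho^{n+1}$ on $\mathbb C$, where $0<\rho\le1$. Then $|\mathrm{Res}(w_2)|\lesssim\rho^{-2n}$, with a constant depending only on the bounds for the degrees and coefficients.

*Proof:* Put $w=\mathrm{col}\{w_1,w_2\}$ and $H=w^TF$. By (10),
$$H'=(w_1'+p_1)f+(w_2'+p_2)g .$$
So there is a constant $B$ such that $|w|\le B$, $|w'|\le B$ and $|H'|\le B|F|$ at all points within distance one of $\mathbb D$. Set $\Gamma=2^{n+2}$ and $\theta=1/(2+4B\Gamma)$. The main step is to show that
$$|H|+\rho|F|\ge\theta\rho^{n+1}|w|\quad\text{on }\mathbb D.\tag{11}$$

Suppose that (11) fails at $\lambda_0$, and put $\kappa=|w(\lambda_0)|>0$. Then
$$|H(\lambda_0)|<\theta\kappa\rho^{n+1},\qquad |F(\lambda_0)|<\theta\kappa\rho^n .$$
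Choose $r$ so that the maximum of $|F|$ on the disc $\mathbb E=\{|\lambda-\lambda_0|\le r\}$ equals $\Gamma|F(\lambda_0)|$. Cauchy's estimate for the leading coefficient of $f$ gives
$$r^n\le\Gamma|F(\lambda_0)|\le\Gamma\theta B\rho^n\le\rho^n .$$
Hence $r\le\rho$.

Complete the row $w(\lambda_0)^T/\kappa$ to a unitary matrix, and let $F_1,F_2$ be the components of $F$ after multiplication by this matrix. On $\mathbb E$,
$$\kappa|F_1|\le|H(\lambda_0)|+|H-H(\lambda_0)|+|w-w(\lambda_0)|\,|F|\le(1+2B\Gamma)\,\theta\kappa\rho^{n+1}.$$
Thus $|F_1|\le\rho^{n+1}/2\le|F|/2$, and so $|F_2|\ge|F|/2>0$ on $\mathbb E$.

The polynomial $F_2$ has degree at most $n$ and no zero in $\mathbb E$. Each of its linear factors is therefore at most twice as large in modulus on $\mathbb E$ as at $\lambda_0$. It follows that
$$|F|\le2|F_2|\le2^{n+1}|F(\lambda_0)|\quad\text{on }\mathbb E,$$
contrary to the choice of $r$. This proves (11).

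Now take $Q=\mathrm{col}\{w^T,\rho I_2\}$. Then $G=\mathrm{col}\{H,\rho F\}$ and $\det Q^HQ=\rho^2(|w|^2+\rho^2)$. Combining (11) with $|G|\ge\rho|F|\ge\rho\max\{\rho^{n+1},d^n\}$ and $|w|+\rho\lesssim1$ gives
$$|G|\gtrsim(|w|+\rho)\,\rho\max\{\rho,d\}^n\quad\text{on }\mathbb D .$$
Lemma 3 thus applies to $q=w_2$ with $\gamma\lesssim1/\rho$. Its boundary term is $O(1/\rho)$, because $|G|\ge\rho$ on $\partial\mathbb D$. The total is $O(\rho^{-2n})$. ◇

## V. Extensions to an NDS with Several L Blocks

For a general NDS, take as unknowns a complex symmetric $n\times n$ matrix $S$ and a matrix $W$ of the same size as $B_0^T$. Let $T_0(\Phi)$ be the coefficient matrix of
$$(A_0S+B_0W)-(A_0S+B_0W)^T=0,\qquad C_0S+DW=0.\tag{12}$$
This is an affine variant of the Kronecker commutator, whose singularity is known to detect rank drops of a rectangular pencil [13]. The next theorem, proved in Appendix D, bounds its loss.

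**Theorem 3.** For every NDS with $n\ge1$, the matrix (4) built from (12) is an affine finite test with loss exponent $2-1/n$.

By Theorems 1 and 3, the supremum over all NDSs of the optimal loss exponent of finite $C^2$ tests is exactly $2$. The same holds for affine tests.

Equations (9) and (12) couple subsystems even when no link joins them. In (1), subsystems interact only through $\Phi$. The following definition keeps that structure while allowing any number of copies of each signal.

**Definition 2.** A finite test is in *network form* if, after reordering its rows and columns,
$$T(\Phi)=\mathrm{diag}\{X_i\}-\mathrm{diag}\{Z_i\}\,(\Phi\otimes I_r)\,\mathrm{diag}\{Y_i\}$$
for some $r$. Here $X_i,Y_i,Z_i$ are arbitrary constant matrices, one triple for each subsystem, partitioned conformally with $\Phi$.

The matrices (1) and $M(\lambda_0,\Phi)$ have this form. So does a block diagonal matrix formed from finitely many such matrices.

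**Theorem 4.** Every NDS with $n\ge1$ has a finite test in network form with loss exponent $n$. For every $n\ge2$, there is an NDS of $n+1$ integrators, with total $L$ block size $n$, for which no finite test in network form has a smaller loss exponent.

*Proof of the first statement:* Let $T_0$ be the classical time-expanded test
$$\xi(k+1)=A_0\xi(k)+B_0\eta(k),\quad C_0\xi(k)+D\eta(k)=0,\qquad 0\le k<n.$$
It has the structure of Definition 2, because (2) is computed subsystem by subsystem. If $\nu=0$, an unobservable eigenvector of $(A,C)$ generates a nonzero solution.

Suppose that the residual has norm $\varepsilon$. Eliminating $\eta$ gives $CA^k\xi(0)=O(\varepsilon)$ for $k<n$, and every unknown is $O(|\xi(0)|+\varepsilon)$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Put $u_0=\xi(0)$ and $u_j=(\lambda_jI-A)u_{j-1}$. Then $u_n=0$ by the Cayley–Hamilton theorem, and
$$\nu|u_{j-1}|\le|u_j|+|Cu_{j-1}|\le|u_j|+O(\varepsilon),\qquad 1\le j\le n.$$
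Hence $|\xi(0)|\lesssim\varepsilon\nu^{-n}$, and Lemma 1 applies. ◇

The second statement is proved in Section VI.

**Remark 3.** Transposing the NDS gives the corresponding results for controllability. The $L$ blocks are replaced by the left singular blocks of the dual subsystem pencils, and FCR by full row rank. The first assumption of Theorem 1 becomes $A_{xv}=I$ and $A_{zv}=0$.

## VI. An Artificial Example

Let $n\ge2$, and take $n+1$ integrators $\delta x_i=v_i$, $z_i=x_i$, for $0\le i\le n$. The only measurement is $y=x_0$. Connect them by
$$v_j=\phi_jx_{j+1}\ \ (1\le j<n),\qquad v_n=\phi_nx_1,\qquad v_0=ax_2-bx_1 .$$
Each of the subsystems $1,\dots,n$ has one $L$ block of size one, and $\Lambda_0$ is empty.

### A. Tests in network form

Let $\Phi^{\rm u}_t$ be the SCM with $a=b=\phi_1=\dots=\phi_n=t$, where $0<t\le1$. It has the unobservable mode $\lambda=t$, with $x_0=0$ and $x_1=\dots=x_n=1$.

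Let $\Phi_t^{\rm o}$ be obtained by changing $\phi_n$ to $2t$. An unobservable mode would now need both $\lambda=t$ and $\lambda^n=2t^n$, so this NDS is observable. As $\Phi_t^{\rm o}=t\Phi_1^{\rm o}$,
$$|(\lambda I-\Phi^{\rm o}_t)x|+|x_0|\ge t\big(|(t^{-1}\lambda I-\Phi^{\rm o}_1)x|+|x_0|\big)\gtrsim t|x| .$$
Thus $\mu(\Phi_t^{\rm o})\gtrsim t$.

Let $T$ be any finite test in network form. Let $u=\mathrm{col}\{u_0,\dots,u_n\}$ be a unit null vector of $T(\Phi_t^{\rm u})$. Write $u_{n+1}=u_1$, $Y_{n+1}=Y_1$ and $B_j=Z_jY_{j+1}$. For $1\le j\le n$, the $j$-th block row reads $X_ju_j=tB_ju_{j+1}$.

Consider the linear space
$$\mathcal S=\{(s_2,\dots,s_{n+1}):\ X_js_j=B_js_{j+1}\text{ for }2\le j\le n\},$$
which does not depend on $t$. It contains the vector with components $t^{j-n-1}u_j$, so $u_1$ lies in the image of the projection $s\mapsto s_{n+1}$. A fixed linear right inverse of this projection on its image gives an $s\in\mathcal S$ with $s_{n+1}=u_1$ and $|s|\lesssim1$. Put
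$$\tilde u_0=u_0,\qquad\tilde u_1=u_1,\qquad\tilde u_j=u_j+t^{n+1-j}s_j\quad(2\le j\le n).$$

Block rows $2,\dots,n-1$ of $T(\Phi_t^{\rm o})\tilde u$ vanish by linearity. Row $n$ vanishes because $X_n\tilde u_n=2tB_nu_1$. In rows $0$ and $1$, only $u_2$ has changed. It has changed by $O(t^{n-1})$, and it enters these rows with a factor $t$. Since $|\tilde u|\to1$,
$$\underline\sigma(T(\Phi_t^{\rm o}))=O(t^n).$$
This completes the proof of Theorem 4. ◇

### B. Unrestricted tests and the Sylvester matrix

Now fix $\phi_1=\dots=\phi_{n-1}=1$, and let only $a$, $b$ and $c=\phi_n$ vary. This is the family of Lemma 4 for the present NDS, so the proof of Theorem 1 applies to it.

Merge the integrators $1,\dots,n$ into one subsystem along the fixed links. This leaves the lumped system unchanged and gives a single $L$ block of size $n$, with
$$h=\mathrm{col}\{\lambda^n-c,\ b-a\lambda\}.$$
By Theorem 2, the optimal loss exponent for this three-parameter ring is exactly $2n/(n+1)$.

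The equations (9) cannot be omitted. Take $(a,b,c)=(\tau^{n-1},\tau^n,0)$ with $\tau\downarrow0$, so that $\mu\asymp\tau^n$ by (6). Define $\omega(\lambda^k)=\tau^k$ for $k<n$, and $\omega(\lambda^k)=0$ for $k\ge n$. Among the numbers $\omega(\lambda^kh_i)$ with $k<n$, the only nonzero one is
$$\omega(\lambda^{n-1}h_2)=\tau^{2n-1}.$$
So the Sylvester test has no loss exponent below $2-1/n$, which exceeds $2n/(n+1)$. The same holds for (12) applied to the merged NDS, by taking $S_{ij}=\omega(\lambda^{i+j-2})$ and $W_j=\omega(\lambda^{n+j-1})$.

## VII. Concluding Remarks

In general, the continuum of conditions in [1] cannot be made finite and smooth without losing part of the observability margin. Under the assumptions of Theorem 1, the optimal exponent for one $L$ block of size $n$ is $2n/(n+1)$, and affine dependence on $\Phi$ costs nothing further. Keeping the subsystem-wise block structure can raise the exponent to $n$ when there are $n$ blocks. These results give a quantitative reason for the recommendation in [1] to avoid $L$ blocks.

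Two issues remain open. With several $L$ blocks, and under the assumptions of Theorem 1, the optimal exponent is only shown to lie between $2-2/(n+1)$ and $2-1/n$. Also, all estimates concern a fixed NDS as its margin tends to zero, and the dependence of the constants on the network size is not determined.

## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2.* Assume $n\ge1$. Forms of degree $2n$ in three variables make up a space of dimension $(2n+1)(n+1)$. This exceeds $2n^2+1$, the dimension of the polynomials in $\lambda$ of degree at most $2n^2$. So any three components of $\Delta_k$ satisfy a homogeneous relation of degree $2n$ whose coefficient vector has norm one. Pass to a subsequence along which all these relations converge.

Let $\mathcal Z\subset\mathbb P^{m-1}$ be the common zero set of the limit relations, or the whole space if $m\le2$. On the cone over an irreducible component of $\mathcal Z$, any three coordinates are algebraically dependent. Each component is therefore a point or a curve. Moreover, every limit point of a sequence $[\Delta_k(\lambda_k)]$ with $k\to\infty$ lies in $\mathcal Z$.

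Finitely many nonzero polynomials in $K$ can be made simultaneously nonzero in any nonempty open set. Choose $K_1$ so that $\beta(K_1)$ is nonzero at some point of each component. It then has only finitely many zeros on $\mathcal Z$. Choose $K_2$ so that $\beta(K_2)$ is nonzero at all of them.

If no $c>0$ worked for all large $k$, a limit point would be a common zero of $\beta(K_1)$ and $\beta(K_2)$ on $\mathcal Z$. This is impossible. ◇

*Lemma 3.* The smooth vector $s=\mathrm{col}\{s_1,s_2\}=Q^T\bar G/|G|^2$ satisfies $s_1f+s_2g=1$. Hence $1/(fg)-s_2/f=s_1/g$ is bounded near the zeros of $f$. Away from those zeros, the identity $f\bar\partial s_1+g\bar\partial s_2=0$ gives
$$\bar\partial(s_2/f)=s_1\bar\partial s_2-s_2\bar\partial s_1=\det[s\ \ \bar\partial s].$$
Apply Stokes' theorem to $\mathbb D$ with small discs around the zeros of $f$ removed, and let their radii tend to zero. With $dA$ denoting area,
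$$\mathrm{Res}(q)=\frac1{2\pi i}\oint_{\partial\mathbb D}\frac{qs_2}{f}\,d\lambda-\frac1\pi\int_{\mathbb D}q\det[s\ \ \bar\partial s]\,dA .$$
On $\partial\mathbb D$ we have $|f|\ge1$ and $|s|\le\|Q\|/|G|$, which bounds the first term.

For the second term, $\det[s\ \ \bar\partial s]=\det\big(Q^T[\bar G\ \ \overline{G'}]\big)/|G|^4$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$|\det[s\ \ \bar\partial s]|\le\frac{\sqrt{\det Q^HQ}}{|G|^2}\,\chi,\qquad \chi^2=\frac{|G|^2|G'|^2-|G^HG'|^2}{|G|^4}=\partial\bar\partial\log|G|^2 .$$
Since $G$ has no zeros, Green's formula gives $\int_{\mathbb C}\chi^2\,dA=\pi\deg G$. Also,
$$\int_{\mathbb C}\max\{\rho,d\}^{-4n}\,dA\le2\pi n\rho^{2-4n}.$$
By the Cauchy–Schwarz inequality, the second term is $O(\gamma\rho^{1-2n})$. ◇

## Appendix B: Proof of Lemma 4

Subtracting a real multiple of $I$ from $A_{xx}$ changes neither $\mu$ nor the sizes of the $L$ blocks. So assume that $0\notin\Lambda_0$.

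*The family.* Write $V_1=\mathrm{col}\{V_{1x},V_{1v}\}$. By (3), $V_{1x}$ has FCR. Thus $C_0=V_{1v}-\Phi V_{1x}$ can be prescribed arbitrarily, while $D=V_{2v}$ is constant. The matrix $D$ is not square, since otherwise $C=0$ and the NDS would never be observable. Choose a real unit vector $u$ orthogonal to its range.

Connecting the nonempty integrator chains in series, and closing the loop with gain $c$, gives an affine matrix $K(c)$ with
$$A_0+B_0K(c)=J+ce_ne_1^T,$$
where $J$ is the upper shift matrix. Prescribe $C_0(a,b,c)=-DK(c)+u(ae_2-be_1)^T$. Then
$$A=J+ce_ne_1^T,\qquad C=u(ae_2-be_1)^T .$$
This is realized by
$$\Phi(a,b,c)=\Phi_0-\big(C_0(a,b,c)-C_0(0,0,0)\big)V_{1x}^+,$$
where $\Phi_0$ is any solution of $\Phi_0V_{1x}=V_{1v}-C_0(0,0,0)$.

*Choice of $\Phi_0$.* Fix $\lambda_0\in\Lambda_0$. By (2), $\ker\Pi(\lambda_0)=\mathcal K_L\oplus\mathcal K_r$, where $\mathcal K_L$ comes from the $L$ blocks and $\mathcal K_r=V_3\ker\Pi_r(\lambda_0)$. This kernel has dimension at most $M_v$, because some SCM gives an observable NDS. The map $\Theta(\Phi_0)$ is already determined on $\mathcal K_L$. It is injective there, since $\lambda_0$ is not an eigenvalue of $J$.

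If $\Pi_r(\lambda_0)\zeta=0$ and $E_r\zeta=0$, then $\Pi_r(\lambda)\zeta\equiv0$, so $\zeta=0$. By (3), the $x$ components of a basis of $\mathcal K_r$ are therefore independent modulo the range of $V_{1x}$. A complex solution $\Phi_0$ can thus give $\Theta(\Phi_0)$ arbitrary values on $\mathcal K_r$. In particular, it can make $M(\lambda_0,\Phi_0)$ have FCR.

Hence some maximal minor of $M(\lambda_0,\Phi_0)$ is a nonzero polynomial on the affine space of solutions. A generic real solution works for every $\lambda_0\in\Lambda_0$. Fix such a solution.

*Comparison of $\mu$ and $\nu$.* Let $(a,b,c)$ be small. Then $\underline\sigma(M)\gtrsim1$ for $\lambda$ near $\Lambda_0$, by continuity. The same holds for large $|\lambda|$, by eliminating $v$. On the remaining compact set of frequencies, $\underline\sigma(\Pi_r)\gtrsim1$, so (5) gives $\underline\sigma(M)\gtrsim\nu$. With Lemma 1, this gives $\mu\asymp\nu$.

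*Computation of $\nu$.* Applying $P(\lambda)$ to $\mathrm{col}\{1,\dots,\lambda^{n-1}\}$ shows that $\nu\le|\lambda^n-c|+|a\lambda-b|$ for every $\lambda$.

Conversely, let $|P(\lambda)\xi|=\nu$ with $|\xi|=1$. Then $\lambda$ is bounded, and the first $n-1$ rows give $\xi_j=\lambda^{j-1}\xi_1+O(\nu)$. As $\nu\le\|C\|$ is small, $|\xi_1|\gtrsim1$. The remaining rows give $|\lambda^n-c|+|a\lambda-b|\lesssim\nu$. ◇

## Appendix C: Proof of Theorem 2

If $\nu=0$, then $h(\lambda_0)=0$ for some $\lambda_0$. Take $u=h'(\lambda_0)$ if this vector is nonzero, and any $u\ne0$ otherwise. The functionals $\omega_j(q)=u_jq(\lambda_0)$ form a nonzero solution of (8) and (9).

By Lemma 1, it remains to prove $\underline\sigma(T_0)\gtrsim\nu^\alpha$ with $\alpha=2n/(n+1)$. Suppose that this fails on a compact set. Then there is a convergent sequence of SCMs in that set with $\nu>0$, and a convergent sequence of unit vectors $\omega$, such that
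$$|T_0\omega|\le\varepsilon,\qquad\varepsilon>0,\qquad\varepsilon\nu^{-\alpha}\to0.\tag{13}$$
The sequence index is suppressed, and all constants below are independent of it.

*Reduction to two polynomials.* Apply Lemma 2 to $h$, with $\beta(K)=K^T$. Use the open set on which the limits of $K^TD$ and of the functional $K^T\omega$ are both nonzero. Put
$$f=\frac{K_1^Th}{K_1^TD},\quad g=\frac{K_2^Th}{K_2^TD},\quad\omega_f=\frac{K_1^T\omega}{K_1^TD},\quad\omega_g=\frac{K_2^T\omega}{K_2^TD}.$$
Then $f,g$ are monic of degree $n$ with bounded coefficients, and $\omega_f$ has a nonzero limit. By (7), $|F|\gtrsim\nu$. Choose $\rho\le1$ with $\rho^{n+1}\asymp\nu$ and $|F|\ge\rho^{n+1}$.

Take linear combinations of (8) and (9). For $k<n$, both $\omega_f$ and $\omega_g$ are $O(\varepsilon)$ on $\lambda^kf$ and $\lambda^kg$, and
$$\omega_f(\lambda^kg')-\omega_g(\lambda^kf')=O(\varepsilon).$$
Change the values of these two functionals on $\lambda^n,\dots,\lambda^{2n-1}$ by $O(\varepsilon)$, so that they vanish on multiples of $f$. The preceding estimates and the nonzero limit are preserved.

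*Passage to residues.* Let $\langle q,u\rangle$ be the sum of the residues of $qu/f$ at the zeros of $f$. On polynomials of degree less than $n$, this pairing has a bounded anti-triangular matrix with unit anti-diagonal. Its inverse is therefore bounded as well.

Write $\omega_f=\langle\cdot,u_f\rangle$ and $\omega_g=\langle\cdot,u_g\rangle$. The estimates above give polynomials $w_1,w_2,p_2$, of degree less than $n$ and with bounded coefficients, such that modulo $f$,
$$gu_f\equiv\varepsilon w_2,\qquad gu_g\equiv-\varepsilon w_1,\qquad g'u_f-f'u_g\equiv\varepsilon p_2 .$$
Multiplying the last congruence by $g$ gives $w_1f'+w_2g'\equiv p_2g$. Division by the monic polynomial $f$ then gives (10), with $p_1$ bounded. The first congruence gives
$$\omega_f(\lambda^k)=\varepsilon\,\mathrm{Res}(\lambda^kw_2),\qquad0\le k<2n .$$

Relation (10) is preserved when $w_1,w_2,p_1,p_2$ are multiplied by $\lambda^k$. Lemma 5 therefore yields
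$$|\omega_f(\lambda^k)|\lesssim\varepsilon\rho^{-2n}\asymp\varepsilon\nu^{-\alpha}\to0 .$$
This contradicts the nonzero limit of $\omega_f$. ◇

## Appendix D: Proof of Theorem 3

If $P(\lambda_0)\xi=0$ with $\xi\ne0$, then $S=\xi\xi^T$ and $W=-D^+C_0S$ solve (12). By Lemma 1, it remains to rule out a sequence as in (13), now with $\alpha=2-1/n$ and unit vectors $(S,W)$. Along such a sequence,
$$W=-D^+C_0S+O(\varepsilon),\qquad CS=O(\varepsilon),\qquad AS-SA^T=O(\varepsilon).\tag{14}$$

Let $\Delta(\lambda)$ be the vector of maximal minors of $P(\lambda)$, which has no zeros. Let $\beta(K)$ be the row of maximal minors of $[I\ K]$. Up to sign, its entries are the minors of $K$ of all orders, including the constant $1$. They are linearly independent, since no two share a monomial.

Lemma 2 and the Cauchy–Binet formula give $K_1,K_2$ such that the characteristic polynomials $f,g$ of
$$A_1=A-K_1C,\qquad A_2=A-K_2C$$
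satisfy $|F|\gtrsim|\Delta|$. In particular, $f$ and $g$ are coprime.

By (14) and the symmetry of $S$, the matrix $E=A_1S-SA_2^T$ is $O(\varepsilon)$. As in Rosenblum's solution of the Sylvester equation [14],
$$(\lambda I-A_1)^{-1}E(\lambda I-A_2^T)^{-1}=(\lambda I-A_1)^{-1}S-S(\lambda I-A_2^T)^{-1}.$$
Summing the residues at the zeros of $f$ gives, entry by entry,
$$S=\mathrm{Res}(q),\qquad q=\mathrm{adj}(\lambda I-A_1)\,E\,\mathrm{adj}(\lambda I-A_2)^T .$$

At a fixed $\lambda$, factor $P=\Omega R$ with $\Omega^H\Omega=I$ and $R$ square. Then $\lambda I-A_i=([I\ K_i]\Omega)R$, and $\|\mathrm{adj}\,R\|=|\Delta|/\underline\sigma(P)$. Hence
$$\|q\|\lesssim\varepsilon\,|F|^2/\underline\sigma(P)^2 .$$
On $\mathbb D$ we have $\underline\sigma(P)\ge\nu$, and also
$$\underline\sigma(P)\gtrsim\underline\sigma(\lambda I-A_1)\gtrsim|f|\ge d^n .$$

Lemma 3 therefore applies with $Q=I$, $\rho=\nu^{1/n}$ and $\gamma\lesssim\varepsilon$. Its boundary term is $O(\varepsilon)$. Thus $\|S\|\lesssim\varepsilon\nu^{1/n-2}\to0$, and (14) gives $W\to0$. This contradicts the normalization of $(S,W)$. ◇
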